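# A Short Proof of Fast Optimal Rates for User-Level Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization with $n$ users who hold $m$ samples each, under user-level differential privacy. Lowy, Liu and Asi showed that for smooth losses the optimal excess risk is attainable with about $(mn)^{9/8}$ gradient evaluations and only logarithmically many users. Their proof combines randomized outlier removal, a coupling bound for its sensitivity, the sparse vector technique and subsampling. We obtain the same guarantees from a different algorithm with a short, self-contained analysis. The algorithm replaces each gradient in a minibatch by the representative of a small random committee, and it performs one Laplace test after training. Privacy follows by comparison with ordinary clipped noisy SGD, and on i.i.d. data the algorithm coincides with unclipped noisy SGD with high probability. The same argument gives their linear-time result without its smoothness assumption.

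## 1 Introduction

Models trained on personal data can reveal that data. *Differential privacy* (DP) [DMNS06] limits what is revealed about a single training example. When one person supplies many examples, the appropriate guarantee is *user-level* DP, which protects all of them together.

The basic learning problem in this setting is *stochastic convex optimization* (SCO). The dataset is $\mathcal D=(Z_1,\dots,Z_n)\sim P^{nm}$, where user $i$ holds the $m$ samples $Z_i$. We seek a point $x\in\mathcal X\subset\mathbb R^d$ with small *excess risk* $\mathbb E F(x)-F^*$, where
$$F(x):=\mathbb E_{z\sim P}f(x,z),\qquad F^*:=\min_{\mathcal X}F .$$

Levy et al. [LSA+21] proved a lower bound of order
$$\alpha:=\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}.$$
Bassily and Sun [BS23] matched it, but needed a number of users polynomial in $d$. Ghazi et al. [GKK+23] needed few users, but super-polynomial time. Asi and Liu [AL24] reached the optimal rate in polynomial time with $\widetilde O(1/\varepsilon)$ users. Lowy, Liu and Asi [LLA24, Theorems 3.1 and 3.2] then lowered the cost for $\beta$-smooth losses to roughly $\beta^{1/4}(mn)^{9/8}+\beta^{1/2}n^{1/4}m^{5/4}$ gradients, for every $\beta$.

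The last two works test the data in every iteration and then discard suspected outliers at random. Changing one user alters the survival probabilities of the others, so sensitivity is bounded through a coupling [AL24, Lemma 3.5]. In [LLA24] that coupling must also be combined with subsampling, conditionally on the outcomes of all the tests. The recent heavy-tailed extension [Low26] uses the same coupling and tests. The linear-time method of [GKLM25] is different, but it needs $\ell_\infty$ geometry and diagonally dominant Hessians.

> **Question.** Can fast, optimal user-level DP SCO be derived directly from the textbook privacy analysis of clipped noisy SGD?

**Contribution 1.** We show that it can. Theorem 3.1 recovers the privacy, excess risk and gradient complexity of [LLA24, Theorems 3.1 and 3.2] over their whole parameter range. The proof imports only the Laplace and Gaussian mechanisms, composition, subsampling and Hoeffding-type inequalities.

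| Step | [LLA24] | This paper |
|---|---|---|
| Sensitivity | coupling of random inlier sets | one term of an average changes |
| Testing | AboveThreshold on every minibatch | one Laplace test at the end |
| Optimization | multi-stage AC-SA [GL13] | one recursion, proved here |
| Generalization | stability of regularized ERM | one variance computation |

**Contribution 2.** The same mechanism gives a linear-time algorithm with the excess risk of [LLA24, Theorem 2.1] and no smoothness assumption (Theorem 4.1). It also gives the optimal risk for non-smooth losses (Theorem 4.2).

### 1.1 Techniques

On i.i.d. data, each user's average gradient lies within $\tau\approx1/\sqrt m$ of the population gradient. If this center were public, we could clip around it and add noise proportional to $\tau$. Our main observation is that *only the proof needs to know a center*.

Draw a committee of logarithmically many users and select a gradient that is close to most of the committee. If two thirds of all users lie near some point $c$, the selected gradient is near $c$ with high probability, so clipping it around $c$ would change nothing. Given two neighboring datasets, we compute $c$ from the users they share. The algorithm then behaves on both datasets like one and the same clipped Gaussian mechanism. If some round has no such $c$, then many pairs of users disagree in that round. A single test after training detects this and suppresses the output.

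For utility we repeat the comparison with the population gradient as the center. This reduces the problem to plain noisy minibatch SGD, which we analyze without conditioning on any event.

Several ingredients are known.

- The selection rule is the metric median trick [NY83, HS16], used for private SCO in [ALT24]. Counting close neighbors for privacy comes from FriendlyCore [TCK+22] and [AL24].
- The final test is a form of propose-test-release [DL09]. Tests are also postponed until after SGD in [GKLM25], using AboveThreshold.
- Total variation comparisons with an idealized algorithm appear in [ALT24, BDE+24]. Using privacy to get concentration at adaptively chosen points follows [DFH+15, BS23].
- The combination of acceleration, minibatching and localization [FKT20] is that of [KLL21, LLA24]. We use the population form of localization from [ALT24] and an estimate-sequence argument in the style of [Nes04, GL12].

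### 1.2 Preliminaries

Norms are Euclidean, $B(c,r)$ is a closed ball, and $\Pi_{\mathcal X}$ is projection onto $\mathcal X$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\log(nmd/\delta)$.

**Assumption 1.1.** The set $\mathcal X$ is convex and compact with diameter at most $R$. Each $f(\cdot,z)$ is convex and $L$-Lipschitz, with (sub)gradients of norm at most $L$.

**Assumption 1.2** (Section 3 only). Each $f(\cdot,z)$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz.

**Definition 1.3** (User-level DP). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in O)\le e^\varepsilon\mathbb P(\mathcal A(\mathcal D')\in O)+\delta$ for all events $O$ and all $\mathcal D,\mathcal D'$ that differ in one user's data.

Set
$$\Lambda:=\ln\frac{2nm}{\delta},\qquad \kappa:=\frac{\beta R}{\alpha L},\qquad \ell:=\lceil\log_2(nm)\rceil .$$
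For $\varepsilon\le10$, replacing $\varepsilon$ by $\min\{\varepsilon,1\}$ and $\delta$ by $\min\{\delta,1/(nm)\}$ strengthens privacy and changes our bounds only by constant factors. All algorithms and proofs therefore take $\varepsilon\le1$ and $\delta\le1/(nm)$.

### 1.3 Roadmap

Section 2 gives the private mechanism. Section 3 applies it to smooth losses, and Section 4 gives two further applications. Appendix A lists the standard tools, and Appendices B–D contain the proofs.

## 2 A private mechanism for concentrated queries with a single test

An *analyst* is a deterministic procedure that runs for $T$ rounds. In round $t$ it maps the earlier answers $g_{<t}$ to a query $q_t:[n]\times\mathcal Z^m\to\mathbb R^d$. We call $v_{t,i}:=q_t(i,Z_i)$ the *value* of user $i$. The analyst runs inside the mechanism, and nothing is released until the end.

Given a radius $\tau$, set
$$k=\Big\lceil32\ln\frac{5nT^2}{\delta}\Big\rceil,\qquad \gamma=e^{-k/32},\qquad h=\Big\lceil\frac k\varepsilon\Big\rceil,$$
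$$K=\Big\lceil\frac n{2k}\max\Big\{\frac\varepsilon{\sqrt T},\frac1T\Big\}\Big\rceil,\qquad \sigma=\frac{8k^2\tau\sqrt T}{\varepsilon n}.$$

> **Algorithm 1: Committee averaging with a final test**
>
> 1. For $t=1,\dots,T$:
>    - Draw $Kk$ users uniformly without replacement, in random order, and split them into $K$ committees of size $k$.
>    - In each committee, the *representative* is the first value within $4\tau$ of more than half of the committee's values. If none qualifies, it is the first value.
>    - Give the analyst $g_t:=(\text{mean of the }K\text{ representatives})+\mathcal N(0,\sigma^2I_d)$.
> 2. Draw $h$ disjoint pairs of users uniformly at random, and let
>    $$S:=\max_{t\le T}\ \#\{\text{drawn pairs }(i,j):\|v_{t,i}-v_{t,j}\|>2\tau\}.$$
> 3. Release $(g_1,\dots,g_T)$ if $S+\mathrm{Lap}(2/\varepsilon)\le h/16$. Otherwise release $\bot$.

The *plain run* is Step 1 with every committee represented by its first value. Each of its answers is the mean over a uniform minibatch of $K$ users, plus Gaussian noise.

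**Theorem 2.1** (Privacy and utility of Algorithm 1). *Let $\varepsilon\le1$ and $n\ge20h$.*

*(a) Algorithm 1 is $(\varepsilon,\delta)$-DP and computes $O(n+\varepsilon n\sqrt T+kT/\varepsilon)$ values.*

*(b) Suppose there are points $\mu_t=\mu_t(g_{<t})$ such that, for all $t,i$ and every fixed $g_{<t}$,*
$$\mathbb P_{Z\sim P^m}\big(\|q_t(i,Z)-\mu_t\|>\tau\big)\le\gamma. \tag{1}$$
*Let $\mathcal D\sim P^{nm}$, and let Algorithm 1 and the plain run share their randomness. With probability at least $1-\delta$, Algorithm 1 releases the answers of the plain run and $\|v_{t,i}-\mu_t\|\le\tau$ for all $t,i$.*

Both parts are proved in Appendix B using one auxiliary process. Fix any functions $c_t=c_t(g_{<t})$. The *clipped run* with these centers is Step 1 with every representative projected onto $B(c_t,6\tau)$ before averaging.

**Lemma 2.2.** *For any fixed center functions, the answers of the clipped run are $(\varepsilon/2,\,2T\gamma)$-DP.*

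## 3 An error-optimal accelerated algorithm for smooth losses

Our analyst solves $\ell$ regularized problems, each on fresh samples. List the $nm$ samples user by user and deal them cyclically into $\ell$ piles. Pile $s$ has $N_s\ge nm/(2\ell)$ samples, and each user's share of it is within $1$ of $N_s/n$. Let $H_s$ be the average loss on pile $s$. The *query at $y$ in phase $s$* is
$$q(i,Z_i):=\frac n{N_s}\sum_{z\in Z_i\text{ in pile }s}\nabla f(y,z). \tag{2}$$
Its mean over all users is $\nabla H_s(y)$.

Set
$$J=4+\big\lceil\min\{2\sqrt\kappa,\,nm\}\big\rceil,\qquad \theta=1/J,\qquad T=\ell^2J,\qquad \tau=4\ell L\sqrt{k/m}.$$
Also set $\rho=C'\Lambda^5\alpha L$ for a large absolute constant $C'$, and fix $x_0\in\mathcal X$.

> **Algorithm 2: Localized accelerated SGD with committee averaging**
>
> Run Algorithm 1 with the following analyst. For $s=1,\dots,\ell$:
>
> 1. Set $\lambda=\lambda_s:=2^s\rho/R$, $\ a=u_0=w_0=x_{s-1}$ and $\bar g_0=0$.
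> 2. For $t=1,\dots,\ell J$, ask the query (2) at $y_t$, receive the answer $g_t$, and update:
> $$\begin{aligned}y_t&=(1-\theta)w_{t-1}+\theta u_{t-1}, &\bar g_t&=(1-\theta)\bar g_{t-1}+\theta g_t,\\ u_t&=\Pi_{\mathcal X}(a-\bar g_t/\lambda), & w_t&=(1-\theta)w_{t-1}+\theta u_t.\end{aligned}\tag{3}$$
> 3. Set $x_s=w_{\ell J}$.
>
> Output $x_\ell$, or $x_0$ if Algorithm 1 releases $\bot$.

**Theorem 3.1** (Privacy, utility and runtime of Algorithm 2). *Let Assumptions 1.1 and 1.2 hold. Let $\varepsilon\le10$, $\delta\in(0,1)$ and $n\ge C\Lambda/\varepsilon$, where $C$ is a sufficiently large absolute constant. Then Algorithm 2 is $(\varepsilon,\delta)$-user-level DP, and*
$$\mathbb EF(\mathrm{output})-F^*\lesssim\Lambda^5LR\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\Big).$$
*On every dataset, the number of gradient evaluations is*
$$O\Big(\Lambda^3\Big(mn+\varepsilon mn\,\kappa^{1/4}+\frac{m\sqrt\kappa}\varepsilon\Big)\Big).$$

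**Remark 3.2** (The bounds of [LLA24]). Since $1/\alpha^2\le\min\{mn,\ \varepsilon^2n^2m/d\}$, the gradient count is, up to logarithms, at most
$$mn\Big(1+\varepsilon\Big(\frac{\beta R}L\Big)^{1/4}\min\Big\{mn,\frac{\varepsilon^2n^2m}d\Big\}^{1/8}\Big)+\sqrt{\frac{\beta R}L}\,\min\Big\{\frac{n^{1/4}m^{5/4}}\varepsilon,\frac{n^{1/2}m^{5/4}}{d^{1/4}\varepsilon^{1/2}}\Big\}.$$
This is the bound of [LLA24, Theorem 3.2], which has a sum in place of the last minimum. Their risk and runtime bounds also suppress powers of $\log(nmd/\delta)$, which enter through their noise level and batch size. We have not optimized these powers.

**Remark 3.3** (Number of users). In [LLA24] it is assumed that $n^{1-q}(1-2^{-q})>100\log(20nmde^\varepsilon/\delta)/\varepsilon$ for some $q>0$. As $n^{-q}(1-2^{-q})\le qe^{-q\ln n}\le1/\ln n$, this implies our condition once $100\ln n\ge C$. For the finitely many smaller $n$, their assumption gives $n>10\Lambda$, which bounds $m$ too. Returning $x_0$ then meets the risk bound. So Theorem 3.1 covers their entire range.

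Given Theorem 2.1, the proof in Appendix C needs only two facts, and neither involves privacy.

**Lemma 3.4** (Localization). *Let $\rho\ge L/(nm)$ and $\lambda_s=2^s\rho/R$. Let $x_0,\dots,x_\ell\in\mathcal X$ be random, and let $x_s^*$ minimize $F+\frac{\lambda_s}2\|\cdot-x_{s-1}\|^2$ over $\mathcal X$. If $\lambda_s^2\,\mathbb E\|x_s-x_s^*\|^2\le\rho^2$ for all $s\in[\ell]$, then $\mathbb EF(x_\ell)-F^*\le3\rho R$.*

**Lemma 3.5** (Acceleration). *Let $H$ be convex, $L$-Lipschitz and $\beta$-smooth, and let $a\in\mathcal X$. Both may be random. Let $\hat x$ minimize $H+\frac\lambda2\|\cdot-a\|^2$ over $\mathcal X$. Run (3) from $u_0=w_0=a$ and $\bar g_0=0$, with $\theta\le1/4$.*

*Suppose that each $\xi_t:=g_t-\nabla H(y_t)$ has mean zero given $(H,a,g_{<t})$ and satisfies $\mathbb E\|\xi_t\|^2\le V^2$. Put $M=0$ if $4\beta\theta^2\le\lambda$, and $M=L$ otherwise. Then*
$$\lambda^2\,\mathbb E\|w_t-\hat x\|^2\le2\theta(V^2+8M^2)+4L^2e^{-\theta t}.$$

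## 4 A linear-time algorithm and an optimal algorithm for non-smooth losses

Other analysts give two more results, proved in Appendix D. For the first, disjoint groups of users run SGD separately, as in [LLA24, Section 2], and Algorithm 1 averages their outputs.

**Theorem 4.1** (Linear time). *Let Assumption 1.1 hold, $\varepsilon\le10$ and $n\ge C\Lambda/\varepsilon$. There is an $(\varepsilon,\delta)$-user-level DP algorithm that uses at most $nm$ subgradients and has excess risk $O\big(\Lambda^3LR\sqrt{d/(\varepsilon nm)}\big)$.*

**Theorem 4.2** (Non-smooth losses). *Assume in addition that each $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathcal X+B(0,r)$, where $r=R\sqrt d/(\varepsilon n\sqrt m)$. There is an $(\varepsilon,\delta)$-user-level DP algorithm with excess risk $O(\Lambda^5\alpha LR)$ and gradient complexity*
$$\widetilde O\big(mn+\varepsilon^{5/4}n^{11/8}m^{5/4}+\varepsilon^{-1/2}n^{3/4}m^{3/2}\big).$$

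**Remark 4.3.** For $m\le\varepsilon^3n^{5/2}$, Theorem 4.2 gives the count $mn(1+n^{3/8}m^{1/4}\varepsilon^{1/4})$ stated in [LLA24, Theorem 4.1]. We do not claim that count for larger $m$. The algorithm there also incurs our third term, since it runs about $\varepsilon^{1/2}n^{3/4}m^{1/2}$ rounds with at least $1/\varepsilon$ users in each.

## 5 Conclusion

Committee representatives and one final test reduce user-level DP SCO to clipped noisy SGD for privacy and to plain noisy SGD for utility. Two questions remain. The committees cost a logarithmic factor in the noise, and it would be useful to remove it with an equally short proof. Our argument also does not decide whether the optimal risk is attainable in linear time for general smooth losses.

## Appendix A: Standard tools

**Noise addition** [DR14]. Adding $\mathrm{Lap}(1/\varepsilon)$ to a statistic of sensitivity $1$ is $(\varepsilon,0)$-DP, and $\mathbb P(\mathrm{Lap}(b)\ge x)=\frac12e^{-x/b}$ for $x\ge0$. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon_0,\gamma)$-DP if $\varepsilon_0<1$ and $\sigma>\sqrt{2\ln(1.25/\gamma)}\,\Delta/\varepsilon_0$.

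**Composition** [DR14]. Privacy parameters add under adaptive composition. Moreover, $T$ adaptive $(\varepsilon_1,\gamma)$-DP steps with $\varepsilon_1\le1$ are $\big(\varepsilon_1\sqrt{2T\ln(1/\gamma)}+2T\varepsilon_1^2,\ (T+1)\gamma\big)$-DP.

**Subsampling** [BBG18]. Let $\varepsilon_0\le1$. Running an $(\varepsilon_0,\gamma)$-DP mechanism on $b$ of the $n$ users, drawn without replacement, is $(2\varepsilon_0b/n,\gamma)$-DP.

**Concentration.** The mean of $b$ variables in $\{0,1\}$, i.i.d. or sampled without replacement, falls at least $x$ below its expectation with probability at most $e^{-2bx^2}$ [Hoe63]. A sum of at most $b$ independent mean-zero vectors of norm at most $A$ has norm above $x$ with probability at most $2e^{-x^2/(2bA^2)}$ [Pin94, Theorem 3.5].

## Appendix B: Proof of Theorem 2.1

Note that $k\ge52$, $n\ge20k$, $Kk\le n/2+k\le n$ and $5nT^2\gamma\le\delta$.

**Proof of Lemma 2.2.** Fix $g_{<t}$. A drawn user sits on one committee, so changing that user moves the clipped mean by at most $12\tau/K$. Put
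$$\varepsilon_0:=\frac{\varepsilon n}{2Kk\sqrt{kT}}\le\frac1{\sqrt k},\qquad\text{so that}\qquad\sigma=\frac{\sqrt k}3\cdot\frac{12\tau}{K\varepsilon_0}.$$
Since $k/9>2\ln(1.25/\gamma)$, the answer is $(\varepsilon_0,\gamma)$-DP as a function of the drawn users. By subsampling, the round is $(\varepsilon/\sqrt{kT},\gamma)$-DP. Composition gives the parameters $\varepsilon/4+2\varepsilon^2/k\le\varepsilon/2$ and $(T+1)\gamma\le2T\gamma$. ∎

**Proof of Theorem 2.1(a).** The algorithm computes at most $T(Kk+2h)\lesssim n+\varepsilon n\sqrt T+kT/\varepsilon$ values.

For privacy, fix neighbors $\mathcal D,\mathcal D'$ and call their $n-1$ common users *shared*. Call round $t$ *clustered* if some shared user's value is within $2\tau$ of the values of at least $2n/3$ shared users. Let $c_t$ be the first such value, or $0$ if there is none. With the pair $\mathcal D,\mathcal D'$ fixed, $c_t$ is a fixed function of $g_{<t}$.

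Let $\mathcal M$ be the clipped run with these centers, followed by Steps 2 and 3. For fixed answers and pairs, $S$ has sensitivity $1$, because the pairs are disjoint. By Lemma 2.2 and composition, $\mathcal M$ is $(\varepsilon,2T\gamma)$-DP. We now compare $\mathcal M$ with Algorithm 1 on either one of the two datasets.

*In a clustered round, clipping has an effect with probability at most $K\gamma$.* Each committee is a uniform $k$-subset of the users. So more than half of its values lie in $B(c_t,2\tau)$, except with probability $e^{-k/18}\le\gamma$. In that case each of these values qualifies as a representative. Since two majorities intersect, every qualifying value is within $4\tau$ of one of them. Hence the representative lies in $B(c_t,6\tau)$.

*A run with an unclustered round passes the test with probability at most $2\gamma$.* Fix the run and such a round, and draw the pairs one at a time. At least $n-2h\ge0.9n$ users remain at each draw. A pair can be $2\tau$-close only if its first member is the unshared user, or its second member is among at most $2n/3+1$ users. Given the earlier pairs, this has probability at most $(2n/3+2)/(0.9n)\le3/4$. Hence $S$ stochastically dominates $\mathrm{Bin}(h,1/4)$, and
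$$\mathbb P(\text{pass})\le\mathbb P(S\le h/8)+\mathbb P\big(\mathrm{Lap}(2/\varepsilon)\le-h/16\big)\le e^{-h/32}+e^{-\varepsilon h/32}\le2\gamma .$$

Run Algorithm 1 and $\mathcal M$ with the same randomness. They face the same query as long as their answers have agreed. So, except with probability $TK\gamma$, either all their answers agree or both runs contain an unclustered round. In the first case the outputs are equal. In the second case both outputs are $\bot$, outside an event of probability $4\gamma$.

The two output laws are therefore within total variation distance $(TK+4)\gamma$, on both $\mathcal D$ and $\mathcal D'$. Thus Algorithm 1 satisfies the DP inequality for this pair with additive term
$$2T\gamma+(1+e^\varepsilon)(TK+4)\gamma\le5nT\gamma\le\delta.\qquad∎$$

**Proof of Theorem 2.1(b).** Consider the clipped run with $c_t=\mu_t$, and fix $t,i$. Let $O(Z_i)$ be the set of answer sequences for which $\|q_t(i,Z_i)-\mu_t\|>\tau$.

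If $Z_i$ is replaced in the input by an independent copy, the answers become independent of $Z_i$. By (1), they then lie in $O(Z_i)$ with probability at most $\gamma$. Apply Lemma 2.2 to the two inputs and average over the data. On the original input this gives
$$\mathbb P\big(\|v_{t,i}-\mu_t\|>\tau\big)\le e^{\varepsilon/2}\gamma+2T\gamma\le4T\gamma .$$

So, except with probability $4nT^2\gamma$, the clipped run has $v_{t,i}\in B(\mu_t,\tau)$ for all $t,i$. Then every committee is represented by its first value and nothing is clipped. By induction on $t$, the clipped run, the plain run and Algorithm 1 give the same answers. Also $S=0$, so the test rejects with probability at most $e^{-\varepsilon h/32}\le\gamma$. The total failure probability is at most $5nT^2\gamma\le\delta$. ∎

## Appendix C: Proofs for Section 3

**Proof of Lemma 3.4.** Let $x_0^*$ minimize $F$. Then $\mathbb E\|x_s-x_s^*\|^2\le4^{-s}R^2$ for all $s\ge0$. By the definition of $x_s^*$,
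$$\mathbb E\big[F(x_s^*)-F(x_{s-1}^*)\big]\le\tfrac{\lambda_s}2\,\mathbb E\|x_{s-1}^*-x_{s-1}\|^2\le2^{1-s}\rho R .$$
Sum over $s$ and add $\mathbb E[F(x_\ell)-F(x_\ell^*)]\le2^{-\ell}LR\le\rho R$. ∎

**Proof of Lemma 3.5.** Write $\psi=\frac\lambda2\|\cdot-a\|^2$ and $G=H+\psi$. The function $G_t:=H(y_t)+\langle\nabla H(y_t),\cdot-y_t\rangle+\psi$ is convex and at most $G$. Define
$$\Phi_0=H(a)+\psi,\qquad\Phi_t=(1-\theta)\Phi_{t-1}+\theta\big(G_t+\langle\xi_t,\cdot-y_t\rangle\big).$$
Up to a constant, $\Phi_t$ equals $\langle\bar g_t,\cdot\rangle+\psi$, so $u_t$ minimizes it over $\mathcal X$. With $\Delta=u_t-u_{t-1}$, strong convexity gives
$$\Phi_t(u_t)\ge(1-\theta)\Phi_{t-1}(u_{t-1})+\tfrac{3\lambda}8\|\Delta\|^2+\theta G_t(u_t)+\theta\langle\xi_t,u_t-y_t\rangle. \tag{4}$$

Since $w_t-y_t=\theta\Delta$, we have
$$G(w_t)-G_t(w_t)\le\min\big\{\tfrac{\beta\theta^2}2\|\Delta\|^2,\ 2L\theta\|\Delta\|\big\}\le\tfrac\lambda8\|\Delta\|^2+\tfrac{8\theta^2M^2}\lambda .$$
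Convexity of $G_t$ then gives
$$G(w_t)\le(1-\theta)G(w_{t-1})+\theta G_t(u_t)+\tfrac\lambda8\|\Delta\|^2+\tfrac{8\theta^2M^2}\lambda. \tag{5}$$

Let $\Gamma_t=\mathbb E[G(w_t)-\Phi_t(u_t)]$, so that $\Gamma_0=0$. Subtract (4) from (5), and use
$$\mathbb E\langle\xi_t,u_{t-1}-y_t\rangle=0,\qquad-\theta\langle\xi_t,\Delta\rangle-\tfrac\lambda4\|\Delta\|^2\le\theta^2\|\xi_t\|^2/\lambda .$$
This yields $\Gamma_t\le(1-\theta)\Gamma_{t-1}+\theta^2(V^2+8M^2)/\lambda$. Hence $\Gamma_t\le\theta(V^2+8M^2)/\lambda$.

Next, $G_t\le G$ and $\mathbb E\langle\xi_t,\hat x-y_t\rangle=0$, so
$$\mathbb E[\Phi_t(\hat x)-G(\hat x)]\le(1-\theta)^t\,\mathbb E[H(a)-H(\hat x)]\le2L^2e^{-\theta t}/\lambda .$$
The last step uses $\frac\lambda2\|\hat x-a\|^2\le H(a)-H(\hat x)\le L\|\hat x-a\|$. Finally, since $\Phi_t(u_t)\le\Phi_t(\hat x)$,
$$\tfrac\lambda2\,\mathbb E\|w_t-\hat x\|^2\le\mathbb E[G(w_t)-G(\hat x)]\le\Gamma_t+2L^2e^{-\theta t}/\lambda.\qquad∎$$

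**Proof of Theorem 3.1.**

*Privacy.* Since $T\le\ell^2(nm+4)$, we have $k,\ell\lesssim\Lambda$. So $n\ge20h$ for large $C$. The output is a function of what Algorithm 1 releases, so Theorem 2.1(a) gives privacy.

*Gradient complexity.* Each value costs at most $m$ gradients. Substitute $T\lesssim\Lambda^2(1+\sqrt\kappa)$ in Theorem 2.1(a) and use $1/\varepsilon\le n$.

*Reduction to the plain run.* For the query (2) at a fixed $y$, take $\mu=\nabla F(y)$. A user's share of the pile is within $1$ of $N_s/n$, and $n/N_s\le2\ell/m$. Therefore
$$\|q(i,Z)-\mu\|\le\frac{2\ell}m\Big(\Big\|\sum_{z\in Z\text{ in pile }s}\big(\nabla f(y,z)-\mu\big)\Big\|+L\Big).$$
The sum has norm at most $L\sqrt{mk}$, except with probability $2e^{-k/8}\le\gamma$. Thus (1) holds. By Theorem 2.1(b), the excess risks of Algorithm 2 and of the plain run differ by at most $\delta LR\le\alpha LR$. From here on we consider only the plain run.

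*Optimization error.* Given the data and the past, the answer to a query at $y$ in phase $s$ has mean $\nabla H_s(y)$. Its variance is at most $\frac1K\max_i\|v_{t,i}-\mu_t\|^2+d\sigma^2$. The distances $\|v_{t,i}-\mu_t\|$ never exceed $3\ell L$, and by Theorem 2.1(b) they are all at most $\tau$ with probability $1-\delta$. As $9\ell^2L^2\delta\le\tau^2$, Lemma 3.5 applies with
$$V^2=2\tau^2/K+d\sigma^2 .$$

If $J\ge2\sqrt\kappa$, then $4\beta\theta^2\le\alpha L/R\le\lambda_s$ and $M=0$. Otherwise $\theta\le1/(nm)$. In both cases $\theta M^2\le L^2/(nm)$.

Let $\hat x_s$ minimize $H_s+\frac{\lambda_s}2\|\cdot-x_{s-1}\|^2$ over $\mathcal X$. Using $\theta=\ell^2/T$, $KT\ge n/(2k)$ and $e^{-\ell}\le1/(nm)$, we get
$$\lambda_s^2\,\mathbb E\|x_s-\hat x_s\|^2\lesssim\ell^2\tau^2\Big(\frac kn+\frac{k^4d}{\varepsilon^2n^2}\Big)+\frac{L^2}{nm}\lesssim\Lambda^9\alpha^2L^2. \tag{6}$$

*Sampling error.* Add the first-order optimality conditions for $\hat x_s$ and $x_s^*$, and then use monotonicity of $\nabla H_s$:
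$$\lambda_s\|\hat x_s-x_s^*\|^2\le\langle\nabla H_s(\hat x_s)-\nabla F(x_s^*),\,x_s^*-\hat x_s\rangle\le\langle\nabla H_s(x_s^*)-\nabla F(x_s^*),\,x_s^*-\hat x_s\rangle .$$
In the plain run $x_{s-1}$, and hence $x_s^*$, is independent of pile $s$. So
$$\lambda_s^2\,\mathbb E\|\hat x_s-x_s^*\|^2\le\mathbb E\|\nabla H_s(x_s^*)-\nabla F(x_s^*)\|^2\le L^2/N_s\le2\ell\alpha^2L^2. \tag{7}$$

By (6) and (7), $\lambda_s^2\,\mathbb E\|x_s-x_s^*\|^2\le\rho^2$ when $C'$ is large. Lemma 3.4 then bounds the excess risk of the plain run by $3\rho R$. ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 4.1.** We use the following bound [RSS12, Proposition 1]. Run projected SGD with steps $1/(\lambda t)$ on a $\lambda$-strongly convex function with minimizer $w^*$, using unbiased subgradients of norm at most $A$. For $b\ge4$ and $\gamma<1/e$, with probability at least $1-\gamma$,
$$\lambda^2\|w_b-w^*\|^2\lesssim A^2\ln(\ln(b)/\gamma)/b .$$

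Let $k_0=\lceil32\ln(5n\ell^2/\delta)\rceil$ and $n'=20\lceil k_0/\varepsilon\rceil\le n$. Form $n'$ disjoint groups of $\lfloor n/n'\rfloor$ users, and run Algorithm 1 with $T=\ell$, treating each group as one user. Its parameter $k$ is at most $k_0$, so Theorem 2.1 applies. Changing one user changes at most one group, which gives privacy.

Split each group's samples into $\ell$ blocks of size $b=\lfloor m\lfloor n/n'\rfloor/\ell\rfloor$. If $b<4$, then $\varepsilon nm\lesssim\Lambda^2$ and returning $x_0$ suffices. Otherwise $b\gtrsim\varepsilon nm/\Lambda^2$.

Put $\rho=C'\Lambda^3L\sqrt{d/(\varepsilon nm)}$, and define $\lambda_s$ and $x_s^*$ as in Lemma 3.4. In round $s$, a group makes one pass of SGD through its block $s$. The objective is $F+\frac{\lambda_s}2\|\cdot-x_{s-1}\|^2$ and the domain is $\mathcal X\cap B(x_{s-1},2L/\lambda_s)$. This domain contains $x_s^*$, and on it we may take $A=3L$.

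The group's value is $\lambda_s(w_b-x_{s-1})$, and the analyst sets $x_s=\Pi_{\mathcal X}(x_{s-1}+g_s/\lambda_s)$. The output is $x_\ell$, or $x_0$ on $\bot$. Computing each value at most once costs at most $nm$ subgradients.

Condition (1) holds with $\mu_s=\lambda_s(x_s^*-x_{s-1})$ and $\tau^2=O(L^2\Lambda/b)$. Values are always within $4L$ of $\mu_s$, and $\sigma\le k\tau\sqrt\ell$. By Theorem 2.1(b), the plain run satisfies
$$\lambda_s^2\,\mathbb E\|x_s-x_s^*\|^2\le\mathbb E\|g_s-\mu_s\|^2\le\tau^2+16L^2\delta+d\sigma^2\le\rho^2 .$$
Lemma 3.4 and Theorem 2.1(b) give excess risk at most $3\rho R+\delta LR$. ∎

**Proof of Theorem 4.2.** Let $f_r(x,z)=\mathbb Ef(x+\omega,z)$, with $\omega$ uniform on $B(0,r)$. By [DBW12], $f_r$ is convex, $L$-Lipschitz and $O(L\sqrt d/r)$-smooth, and $\nabla f_r(x,z)=\mathbb E\nabla f(x+\omega,z)$. Also $|f_r-f|\le Lr\le\alpha LR$, so it suffices to bound the excess risk for $f_r$.

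Attach independent copies $\omega_1,\dots,\omega_T$ of $\omega$ to each sample. Run Algorithm 2 for the loss $f_r$, using $\nabla f(y+\omega_t,z)$ in (2) in the $t$-th round overall. Privacy holds for every fixed choice of the perturbations. The augmented samples are i.i.d., and these summands have norm at most $L$ and mean equal to the smoothed population gradient. So (1) holds as before.

In the plain run, each round's perturbations are independent of the original data and of the past. The answers therefore remain conditionally unbiased for the gradient of the smoothed $H_s$, and $V^2$ grows by at most $L^2/N_s$. Thus (6) and (7) hold for $f_r$, and the risk bound follows from Lemma 3.4. Substituting $\kappa\lesssim\varepsilon n^{3/2}m$ in the count of Theorem 3.1 gives the gradient complexity. ∎
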